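\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\newcommand{\eps}{\varepsilon}

\title{On the number of switches of time-optimal vaccination for the SIR model with time-dependent coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the SIR model with constant rates, the vaccination control that eradicates an epidemic fastest switches at most once. We determine what replaces this rule when the rates $\beta(t),\gamma(t)$ are arbitrary continuous functions between positive bounds and eradication means staying below a threshold forever. Let $\delta=\log(\ov\beta\ov\gamma/\un\beta\un\gamma)$ and $\Lambda=\ov\gamma\delta^2$, the maximal vaccination rate being one. For every threshold and every initial state, some optimal control is bang-bang with $O(1+\Lambda^{1/3})$ switches before eradication and $O(1+\Lambda^{1/2})$ switches in total. The constants depend only on an upper bound for $\delta$. Both exponents are sharp, already for monotone rates. The exponent $1/3$ is not a consequence of the maximum principle. It comes from a winding number argument and from the growth of the area of reachable sets. We also construct rates and a threshold for which the lower and upper eradication times differ on an open set of data.
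\end{abstract}

\section{Introduction}
This paper concerns the vaccination schedules that end an epidemic fastest in the controlled Susceptible-Infectious-Recovered (SIR) model
\begin{equation}\label{eq:sir}
\begin{cases}
\dot S=-\beta(t)SI-\alpha(t)S,\\
\dot I=\beta(t)SI-\gamma(t)I.
\end{cases}
\end{equation}
The transmission rate $\beta$ and the recovery rate $\gamma$ are given, and the vaccination rate $\alpha(t)\in[0,1]$ is the control. Following Jang and Kim \cite{JK}, we regard the disease as eradicated once $I$ stays at or below a threshold $\mu>0$ for good.

For constant rates the answer is known: one waits for some time, possibly zero, and then vaccinates at the full rate. The proof uses the conservation of the Hamiltonian, which fails when the rates depend on time. The epidemic can then come in several waves, and reducing one wave can enlarge a later one. It is not clear in advance whether on-off controls suffice, or whether the number of vaccination campaigns can be bounded without knowing how fast the rates oscillate.

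We show that on-off controls do suffice and that the number of campaigns needed is bounded in terms of the ranges of $\beta$ and $\gamma$ alone. We also find the exact order of this number in the worst case, for rates of bounded relative variation. Two different laws appear, a cube root for reaching eradication and a square root for maintaining it.

\subsection{Literature review}
The single-switch theorem for constant rates is due to Bolzoni, Bonacini, Soresina and Groppi \cite{BBSG}. Hynd, Ikpe and Pendleton \cite{HIP} used it to write the minimum eradication time as a minimum over one switching time, and this formula underlies the computations in \cite{KKK}. Park, Jang and Kim \cite{PJK} recently proved a single-switch theorem for rates that depend on the state, under two sign conditions. They also gave numerical examples, violating one of the conditions, in which an interruption of vaccination helps. Bang-bang vaccination under a constraint on $I$ is studied in \cite{DFG}. All of these models are autonomous.

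The eradication problem with time-dependent rates was formulated in \cite{JK}. That paper introduces a lower and an upper eradication time, shows that they are a viscosity supersolution and subsolution of a Hamilton--Jacobi equation, and treats their coincidence for thresholds that are small relative to the initial infection. It proves that optimal controls exist, but it does not describe them. We know of no earlier bound on their number of switches.

In general control theory, nonlinear bang-bang theorems go back to Krener \cite{Kr} and Sussmann \cite{Su}. The bound in \cite{Su} is for analytic systems and depends on the vector fields, a compact set and a time horizon. Explicit bounds are usually obtained in one of two ways. One can count the zeros of the switching function, as in \cite{GKK} for epidemic models and in \cite{Ov}, by Sturm theory, for the pendulum. One can also use second-order conditions \cite{AG}. Our square-root bound is of the first kind. The cube-root bound is proved by a global argument, and it fails for general solutions of the maximum principle (Remark \ref{rem:pmp}).

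\subsection{Notations}
The rates are continuous functions $\beta:[0,\infty)\to[\un\beta,\ov\beta]$ and $\gamma:[0,\infty)\to[\un\gamma,\ov\gamma]$, where $\un\beta,\un\gamma>0$. Put
\[
\un g:=\un\gamma/\ov\beta,\qquad \ov g:=\ov\gamma/\un\beta,\qquad
\delta:=\log(\ov g/\un g),\qquad \Lambda:=\ov\gamma\,\delta^2 .
\]
Thus $\delta$ measures the range of the herd immunity level $\gamma/\beta\in[\un g,\ov g]$. If the maximal vaccination rate is $\ov\alpha$ instead of $1$, a change of the time unit gives $\Lambda=\ov\gamma\delta^2/\ov\alpha$. So $\Lambda$ is large when vaccination is slow compared with recovery.

We fix $\delta_0>0$ and assume throughout that $\delta\le\delta_0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\delta_0$.

A \emph{datum} is a triple $(x,y,t_0)$ with $x>0$, $y\ge\mu$ and $t_0\ge0$. A \emph{control} is a measurable function $\alpha$ with values in $[0,1]$. Let $(S,I)$ solve \eqref{eq:sir} with $(S,I)(t_0)=(x,y)$, and set
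\[
\un u^\alpha:=\inf\{s\ge0: I\le\mu\text{ on }[t_0+s,\infty)\},\qquad
\ov u^\alpha:=\sup\{s\ge0: I(t_0+s)\ge\mu\}.
\]
The infima over $\alpha$ are the lower and upper eradication times $\un u(x,y,t_0)\le\ov u(x,y,t_0)<\infty$. A control is \emph{optimal} if $\un u^\alpha=\un u$. Every datum has an optimal control \cite[Proposition 2]{JK}.

For an interval $J$, let $N(\alpha;J)$ be the least number of jumps of a $\{0,1\}$-valued step function that equals $\alpha$ a.e.\ on $J$. If there is no such function, $N(\alpha;J)=\infty$. In particular, a finite bound on $N(\alpha;J)$ includes the statement that $\alpha$ is bang-bang on $J$.

\subsection{Main results}
\begin{thm}\label{thm:upper}
Let $\mu>0$, let $(x,y,t_0)$ be a datum, and let $T=t_0+\un u(x,y,t_0)$.
\begin{enumerate}
\item[(i)] There is an optimal control $\alpha$ such that
\begin{align}
N(\alpha;(t_0,T))&\le C(1+\Lambda^{1/3}),\label{eq:third}\\
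N(\alpha;(t_0,\infty))&\le C(1+\Lambda^{1/2}).\label{eq:half}
\end{align}
\item[(ii)] An arbitrary optimal control satisfies \eqref{eq:third} if $(x,y)$ is not a local maximum point of $\un u(\cdot,\cdot,t_0)$, or if its trajectory has $S(T)<\inf_{t\ge T}\gamma(t)/\beta(t)$.
\item[(iii)] Every control that minimizes the first time at which $I\le\mu$ satisfies \eqref{eq:third}, with that time in place of $T$.
\end{enumerate}
\end{thm}

The bounds do not depend on the datum, the threshold, the duration of the epidemic, or any modulus of continuity of the rates. By (i), $\un u$ is a minimum over a bounded number of switching times, which gives a time-dependent counterpart of the formula in \cite[Theorem 1.4]{HIP}. Part (iii) covers the notion of eradication used in \cite{BBSG,PJK}. We do not optimize $C$, so for $\delta=0$ we recover a bounded number of switches rather than a single one.

The exponent in \eqref{eq:third} is sharp for every choice of the four bounds on the rates. No oscillation is needed for this, since one monotone transition between two constant environments is enough.

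\begin{thm}\label{thm:third}
Let $\un\beta,\ov\beta,\un\gamma,\ov\gamma$ be given with $\Lambda\ge1$. There are monotone, eventually constant rates within these bounds, a number $\mu_1>0$ and a nonempty open set $U\subset(0,\infty)\times(\mu_1,\infty)$ with the following property. If $0<\mu\le\mu_1$, $(x,y)\in U$ and $t_0=0$, then $\un u=\ov u$, and every optimal control satisfies
\[
c\Lambda^{1/3}-1\le N(\alpha;(0,\un u))\le C\Lambda^{1/3}.
\]
\end{thm}

The next result shows that the exponent in \eqref{eq:half} is also sharp, and that Theorem \ref{thm:upper}(ii) needs a hypothesis.

\begin{thm}\label{thm:half}
Let $\un\beta,\ov\beta,\un\gamma,\ov\gamma$ be given with $\Lambda\ge C$, and let $\mu=1/\un\beta$. There are monotone, eventually constant rates within these bounds, numbers $T,h>0$ and a nonempty open set $U\subset(0,\infty)\times(\mu,\infty)\times(0,T)$ such that, for every datum $(x,y,t_0)\in U$:
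\begin{enumerate}
\item[(i)] $t_0+\un u=T$, and some optimal control equals $1/2$ on a subinterval of $(t_0,T)$;
\item[(ii)] every optimal control satisfies $N(\alpha;(T,\infty))\ge c\Lambda^{1/2}$;
\item[(iii)] $\ov u\ge\un u+h$.
\end{enumerate}
\end{thm}

By (iii), the two eradication times of \cite{JK} need not agree almost everywhere. In the language of front propagation \cite{BSS}, the eradication front can fatten. Here $y$ is close to $\mu$, so the example lies outside the small-threshold regime of \cite{JK}.

We outline the proof of \eqref{eq:third}. It suffices to treat trajectories whose endpoints can be joined only by Pontryagin extremals. If such a trajectory has $n$ switches, a winding number argument shows that competing epidemic curves must cross its curve about $n$ times. We then build competitors with few crossings. Crossings at a large angle use up the susceptible population, so they are few. Crossings at a small angle are few on average over a set of states of large area, because the flow preserves area in logarithmic coordinates. Finally, the control produces sets of large area in a short time. Balancing these three estimates gives the exponent $1/3$.

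\subsection*{Organization of the paper.}
Section \ref{sec:extremal} collects the facts about extremals that we need. Section \ref{sec:cube} proves the cube-root bound for a normalized system. Theorem \ref{thm:upper} is deduced in Section \ref{sec:optimal}, and Theorems \ref{thm:third} and \ref{thm:half} are proved in Section \ref{sec:sharp}.

\section{Properties of extremal trajectories}\label{sec:extremal}
\subsection{Extremal and tight trajectories}
In the variables $X=(\sigma,\eta)=(\log S,\log I)$, system \eqref{eq:sir} takes the form
\begin{equation}\label{eq:gen}
\dot\sigma=-\beta(t)e^{\eta}-\alpha(t),\qquad \dot\eta=F(t,\sigma),
\end{equation}
with $F=\beta e^\sigma-\gamma$. In this subsection we assume only that $\beta>0$, $F$ and $F_\sigma>0$ are continuous. We write $m=\beta e^\eta$.

Since $\sigma$ decreases, $\eta$ is bounded above on bounded time intervals. This bounds $\sigma$, and then $\eta$, from below. So solutions exist forward in time, with bounds independent of the control. As the control enters linearly, they depend continuously on the initial state and on $\alpha$ in the weak$^*$ topology, in which the set of controls is compact. The vector field is divergence free, so the flow of any fixed control preserves area.

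Let $X$ be a trajectory with control $\alpha$. Its first variation $(w,z)$ in the direction $\tilde\alpha-\alpha$ solves
\[
\dot w=-mz+\alpha-\tilde\alpha,\qquad \dot z=F_\sigma w .
\]
If $(p,q)$ solves the adjoint system
\begin{equation}\label{eq:adj}
\dot p=-F_\sigma q,\qquad \dot q=mp,
\end{equation}
then
\begin{equation}\label{eq:pair}
\frac{d}{dt}(pw+qz)=p\,(\alpha-\tilde\alpha).
\end{equation}

We call $X$ \emph{extremal} on $[a,b]$ if \eqref{eq:adj} has a nonzero solution such that $\alpha=1$ a.e.\ on $\{p>0\}$ and $\alpha=0$ a.e.\ on $\{p<0\}$. The zeros of $p$ are simple. Hence the control of an extremal is bang-bang, and its switches are exactly the zeros of $p$ in $(a,b)$.

We call $X$ \emph{tight} on $[a,b]$ if every trajectory on $[a,b]$ with the same two endpoints is extremal. Restrictions of an extremal are extremal, so restrictions of a tight trajectory are tight.

We use the maximum principle in the following standard form.

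\begin{lem}\label{lem:open}
Suppose that $X$ is not extremal on $[a,b]$. If $(a',P)$ is close enough to $(a,X(a))$ and $(b',Q)$ is close enough to $(b,X(b))$, then some control steers $P$ at time $a'$ to $Q$ at time $b'$.
\end{lem}
\begin{proof}
The values at $b$ of the first variations that vanish at $a$ form a convex set containing $0$. If $0$ were not an interior point, a supporting covector would give a nonzero solution of \eqref{eq:adj} with $\int_a^b p(\alpha-\tilde\alpha)\ge0$ for all controls $\tilde\alpha$, by \eqref{eq:pair}. Then $X$ would be extremal. So there are controls $\alpha_1,\alpha_2,\alpha_3$ whose variations are the vertices of a triangle with $0$ in its interior.

For $\lambda$ in the standard $2$-simplex, let $X_{\eps,\lambda}$ start from $X(a)$ with the control $\alpha+\eps(\sum_j\lambda_j\alpha_j-\alpha)$. As $\eps\to0$, the map $\lambda\mapsto\eps^{-1}(X_{\eps,\lambda}(b)-X(b))$ converges uniformly to the affine parametrization of the triangle. For a fixed small $\eps$, it therefore has nonzero degree at $0$. Extend the controls arbitrarily outside $[a,b]$. The degree does not change under small perturbations of the two times and the two endpoints.
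\end{proof}

\subsection{Zeros of the switching function}
The first lemma is a weak form of Lyapunov's inequality.

\begin{lem}\label{lem:lyap}
Let $k>0$ and $m\ge0$ be continuous, and let $z,w$ be Lipschitz with $\dot z=kw$ and $\dot w\ge-mz$ a.e.\ on $[a,b]$. If $z(a)=z(b)=0$ and $z>0$ on $(a,b)$, then $\int_a^bk\cdot\int_a^bm\ge1$.
\end{lem}
\begin{proof}
Let $z$ be maximal at $t$. Then $w(t)=0$, so $w\ge-z(t)\int_a^bm$ on $[t,b]$. Hence $z(t)=-\int_t^bkw\le z(t)\int_a^bk\int_a^bm$.
\end{proof}

The second lemma confines the oscillation of the adjoint of \eqref{eq:sir} to the band $\un g\le S\le\ov g$. It is the reason why our bounds do not depend on the datum.

\begin{lem}\label{lem:band}
Let $(S,I)$ be a positive solution of \eqref{eq:sir}, let $f\ge0$ be continuous, and let
\begin{equation}\label{eq:adjf}
\dot p=-\beta Sq,\qquad \dot q=\beta Ip-f .
\end{equation}
If $p(a)=p(b)=0$ and $p>0$ on $(a,b)$, then $S(t)\in[\un g,\ov g]$ for some $t\in[a,b]$.
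\end{lem}
\begin{proof}
Otherwise either $S>\ov g$ on $[a,b]$ or $S<\un g$ on $[a,b]$. Let $g=\ov g$ in the first case and $g=\un g$ in the second. In both cases $(\beta g-\gamma)/(g-S)\le0$. Since $\dot S\le-\beta SI$, the function $r=I/(g-S)$ satisfies
\[
\dot r=I\Big(-\beta+\frac{\beta g-\gamma}{g-S}\Big)+\frac{I\dot S}{(g-S)^2}\le-\beta I-\beta Sr^2 .
\]
As in Picone's identity, it follows that
\[
\frac{d}{dt}(pq+rp^2)=-\beta Sq^2-2\beta Srpq+(\beta I+\dot r)p^2-fp\le-\beta S(q+rp)^2 .
\]
Integration over $[a,b]$ gives $q=-rp$. Then $\dot p=\beta Srp$ and $p(a)=0$, so $p\equiv0$. This is a contradiction.
\end{proof}

\section{The cube-root bound for tight trajectories}\label{sec:cube}
In this section we consider \eqref{eq:gen} on $[0,T]$ under the normalization
\begin{equation}\label{eq:norm}
0<\theta\le F_\sigma\le1\quad\text{on }[0,T]\times\R .
\end{equation}
The constants $c,C$ now depend only on $\theta$. No bound on $\beta$ or on $F$ itself enters them. The \emph{drop} of a trajectory $X$ on an interval $J$ is
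\[
d(X;J):=\sigma(\inf J)-\sigma(\sup J)=\int_J(m+\alpha)\,dt .
\]

\begin{thm}\label{thm:core}
Assume \eqref{eq:norm} and let $B\ge1$. A tight trajectory on $[0,T]$ whose drop is at most $B$ has at most $CB^{2/3}$ switches.
\end{thm}

The class of systems is invariant under the time reversal
\begin{equation}\label{eq:rev}
(\sigma,\eta,\alpha,p,q)(t)\mapsto(-\sigma,\eta,\alpha,p,-q)(T-t),
\end{equation}
which replaces $\beta(t)$ by $\beta(T-t)$ and $F(t,\sigma)$ by $-F(T-t,-\sigma)$. The reversal preserves drops, extremality and tightness. It also shows that solutions exist backward in time.

Fix a trajectory $X_*=(\sigma_*,\eta_*)$ as in Theorem \ref{thm:core}, with control $\alpha_*$ and adjoint $(p,q)$. Let $n$ be its number of switches, and write $m_*=\beta e^{\eta_*}$ and $d_*(J)=d(X_*;J)$.

A \emph{forward competitor} is a trajectory that starts at $X_*(0)$ and whose control has values in $[\frac14,\frac34]$. A \emph{backward competitor} has such a control and ends at $X_*(T)$. For any trajectory $X$, let $Z(X;J)$ be the number of \emph{crossings} in $J$, that is, of times at which $\eta=\eta_*$. We abbreviate $Z(X)=Z(X;(0,T))$.

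The difference $(w,z)=X-X_*$ satisfies
\begin{equation}\label{eq:diff}
\dot z=kw,\qquad \dot w=-m_*(e^z-1)+\alpha_*-\alpha\le-\dot\sigma_*,
\end{equation}
where $k$ is continuous and $\theta\le k\le1$. The same equations hold with any other trajectory in the role of $X_*$.

A forward competitor never meets $X_*$ at a time $t>0$. Otherwise we could follow it until $t$ and follow $X_*$ afterwards, and so join the endpoints of $X_*$ by a control that is not bang-bang. Consequently $w\ne0$ at every crossing in $(0,T]$, and these crossings are simple zeros of $z$.

\subsection{Switches force crossings}
\begin{prop}\label{prop:link}
For every forward competitor $X$ and every backward competitor $Y$,
\[
n\le Z(X)+Z(Y)+11 .
\]
\end{prop}
\begin{proof}
\textbf{Step 1}: A continuous angle.

Let $\alpha,\alpha'$ be the controls of $X,Y$. For $\lambda,\nu\in[0,1]$, let $X_\lambda$ start at $X_*(0)$ with the control $\alpha_*+\lambda(\alpha-\alpha_*)$, and let $Y_\nu$ end at $X_*(T)$ with the control $\alpha_*+\nu(\alpha'-\alpha_*)$. For a positive parameter these controls have values in $(0,1)$. By tightness, $X_\lambda(t)-Y_\nu(t)$ does not vanish on
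\[
\Omega:=\{(\lambda,\nu,t)\in[0,1]^2\times[0,T]:\ \lambda t+\nu(T-t)>0\}.
\]
This set contains the interior of the box, so it is star-shaped about the center. Hence there is a continuous $\Theta:\Omega\to\R$ such that $\pi\Theta$ is an argument of $X_\lambda(t)-Y_\nu(t)$.

By the equation $\dot z=kw$, the function $t\mapsto\Theta(\lambda,\nu,t)$ passes strictly upward through every integer that it meets. Thus, along a segment $[t,t']$ in $\Omega$ with $\lambda,\nu$ fixed,
\begin{equation}\label{eq:rot}
-1\le\Theta(\lambda,\nu,t')-\Theta(\lambda,\nu,t)\le1+\#\{r\in(t,t'):\Theta(\lambda,\nu,r)\in\mathbb Z\}.
\end{equation}
For $\lambda>0$, the value $\Theta_+(\lambda):=\Theta(\lambda,\nu,T)$ does not depend on $\nu$, because $Y_\nu(T)$ does not. Likewise, for $\nu>0$, $\Theta_-(\nu):=\Theta(\lambda,\nu,0)$ does not depend on $\lambda$. By \eqref{eq:rot},
\begin{equation}\label{eq:l1}
\Theta_+(1)-\Theta_-(1)\ge-1 .
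\end{equation}

\textbf{Step 2}: Short times.

Near $t=0$ the function $\alpha_*-\alpha$ has a fixed sign and modulus at least $\frac14$. For $(w,z)=X_\lambda-X_*$, Gronwall's inequality and \eqref{eq:diff} give $z=O(\lambda t^2)$, and so $\dot w=\lambda(\alpha_*-\alpha+O(t^2))$, uniformly in $\lambda\in(0,1]$. Fix $h>0$ so small that $p$ has no zero in $(0,h]$ and that $w(h)$ has the same strict sign for all $\lambda\in(0,1]$. Then
\begin{equation}\label{eq:l2}
|\Theta(\lambda,0,h)-\Theta(1,0,h)|\le1\qquad(0<\lambda\le1).
\end{equation}

\textbf{Step 3}: Small parameters.

By \eqref{eq:adj}, the vector $(p,q)$ turns strictly counterclockwise. It is vertical exactly $n$ times in $(0,T)$. So it turns by at most $(n+1)\pi$ on $[0,T]$ and by at least $(n-1)\pi$ on $[h,T]$. By \eqref{eq:pair}, as $\lambda\to0$,
\[
(p,q)\cdot\frac{X_\lambda-X_*}{\lambda}\to\int_0^tp(\alpha_*-\alpha),\qquad
(p,q)\cdot\frac{X_*-Y_\lambda}{\lambda}\to\int_t^Tp(\alpha_*-\alpha'),
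\]
uniformly in $t$. Both integrands are at least $|p|/4$. Hence, for small $\lambda>0$, the vector $(p,q)$ has a positive scalar product with $X_\lambda-Y_\lambda$ on $[0,T]$, and with $X_\lambda-X_*$ on $[h,T]$. Two paths with a positive scalar product turn by angles that differ by less than $\pi$. Therefore
\begin{equation}\label{eq:l3}
\Theta_+(\lambda)-\Theta_-(\lambda)\le n+2,\qquad \Theta_+(\lambda)-\Theta(\lambda,0,h)\ge n-2 .
\end{equation}

\textbf{Step 4}: Conclusion.

By \eqref{eq:rot}, $\Theta_+(1)-\Theta(1,0,h)\le Z(X)+1$. Together with \eqref{eq:l2} and \eqref{eq:l3}, this gives
\[
\Theta_+(\lambda)-\Theta_+(1)\ge n-4-Z(X)
\]
for small $\lambda$. The same argument for $X_*-Y_\nu$ on an interval $[0,T-h']$ gives
\[
\Theta_-(1)-\Theta_-(\lambda)\ge n-4-Z(Y).
\]
By \eqref{eq:l1} and \eqref{eq:l3}, the two left-hand sides add up to at most $n+3$. The proposition follows.
\end{proof}

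\subsection{Two estimates for the number of crossings}
The first estimate holds for every competitor.

\begin{lem}\label{lem:crude}
If $X$ is a forward competitor and $J\subset(0,T]$ is an interval, then
\[
Z(X;J)\le C\big(1+\sqrt{|J|\,d_*(J)}\big).
\]
\end{lem}
\begin{proof}
Suppose first that $|J|d_*(J)\le\frac14$. Lemma \ref{lem:lyap}, applied with $(z,w)=\pm(p,-q)$, shows that $p$ has at most one zero in $J$. So $J$ splits into at most two intervals on which $\alpha_*$ is constant. We claim that each contains at most three crossings.

If one contains four, it contains consecutive zeros $t_1<t_2<t_3$ of $z$ with $z<0$ on $(t_1,t_2)$ and $z>0$ on $(t_2,t_3)$. If $\alpha_*=0$, then $\dot w\le-m_*z$, and Lemma \ref{lem:lyap} for $(-z,-w)$ on $[t_1,t_2]$ gives $1\le|J|d_*(J)$, which is false.

Suppose that $\alpha_*=1$. The function $w$ vanishes somewhere in $(t_1,t_2)$, so $w\le d_*(J)$ on $[t_2,t_3]$ by \eqref{eq:diff}. Hence $0\le z\le\frac14$ there, and so $\dot w\ge-2m_*z$. Lemma \ref{lem:lyap} gives $1\le2|J|d_*(J)$, which is false as well. This proves the claim, and $Z(X;J)\le6$.

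In general, let $K=\lceil2\sqrt{|J|d_*(J)}\rceil$. Divide $J$ into $K$ parts of equal length, and also into $K$ parts of equal drop. The common refinement has at most $2K$ parts, and the first case applies to each.
\end{proof}

The second estimate holds for a well chosen member of a large family. It is an averaging argument of Kac--Rice type. Let $\Phi_{t,t'}$ be the flow from time $t$ to time $t'$ for the control $\frac12$, and let $e_1=(1,0)$.

\begin{lem}\label{lem:coast}
Let $0<a<b\le T$. Let $E$ be a compact set of positive area $|E|$ whose points are values of forward competitors at time $a$. Then there is $P\in E$ such that the trajectory $X_P(t)=\Phi_{a,t}(P)$ satisfies
\[
Z(X_P;[a,b])\le2+2\Big(\frac{B^2(b-a)}{|E|}\Big)^{1/3}.
\]
\end{lem}
\begin{proof}
Fix $v>0$. Call a crossing fast if $|w|>v$ there, and slow otherwise.

For $P\in E$ the zeros of $z$ are simple. Each of them, except possibly the first and the last, is an endpoint of an interval $(t,t')$ between two zeros on which $z<0$. For such an interval, \eqref{eq:diff} gives
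\[
|w(t)|+|w(t')|=w(t')-w(t)\le d_*([t,t']).
\]
These intervals are disjoint. So $X_P$ has at most $2+B/v$ fast crossings.

The slow crossings of $X_P$ correspond to the preimages of $P$ under the Lipschitz map
\[
G:[a,b]\times[-v,v]\to\R^2,\qquad G(t,w)=\Phi_{t,a}(X_*(t)+we_1).
\]
Let $V$ be the vector field of the control $\frac12$. Then $\partial_wG=D\Phi_{t,a}\,e_1$ and $\partial_tG=D\Phi_{t,a}(\dot X_*-V(t,X_*+we_1))$. Since $\det D\Phi_{t,a}=1$,
\[
|\det DG|=|F(t,\sigma_*+w)-F(t,\sigma_*)|\le|w| .
\]
The area formula yields $\int_E\#G^{-1}(P)\,dP\le(b-a)v^2$. So, for some $P\in E$, there are at most $(b-a)v^2/|E|$ slow crossings. Now take $v^3=B|E|/(b-a)$.
\end{proof}

\subsection{Area of the reachable set}
\begin{lem}\label{lem:area}
Let $X_0$ be a trajectory with control $\frac12$ on $J=[a,a+\tau]$. Suppose that $d(X_0;J)\le M$ and $\tau M\ge1$. Then the states that can be reached at time $a+\tau$ from $X_0(a)$, by controls with values in $[\frac14,\frac34]$, form a compact set of area at least $c\,\tau^{5/2}M^{-1/2}$.
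\end{lem}
\begin{proof}
Let $R(t)$ be the corresponding reachable set at time $t\in J$. It is compact and connected, being a continuous image of a weak$^*$ compact convex set. Let $A(t)$ be its area, and let $D(t)$ be the length of its projection on the $\eta$-axis. The function $D$ is Lipschitz.

\medskip
\textbf{Step 1}: For $t'<t''$ in $J$,
\begin{equation}\label{eq:growth}
A(t'')-A(t')\ge\frac14\int_{t'}^{t''}D(t)\,dt .
\end{equation}

Let $P=(\sigma,\eta)$ range over a compact set, let $[t-h,t+h]\subset J$, and let $|\eps|\le h/4$. We claim that, for small $h$, one can steer $\Phi_{t,t-h}(P)$ to $\Phi_{t,t+h}(P+\eps e_1)$ by a control with values in $[\frac14,\frac34]$.

Take $|c_1|,|c_2|\le\frac14$. Run forward from the first point with the control $\frac12-c_1$, and backward from the second point with the control $\frac12-c_2$. With $k=F_\sigma(t,\sigma)$, equations \eqref{eq:diff} show that the two states at time $t$ are
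\begin{gather*}
P+\big(c_1h+o(h),\ \tfrac12kc_1h^2+o(h^2)\big),\\
P+\eps e_1+\big(-c_2h+o(h),\ \tfrac12kc_2h^2+o(h^2)\big).
\end{gather*}
The errors are uniform in all parameters and continuous in $(c_1,c_2)$. So the states coincide exactly when
\[
(c_1,c_2)=\Big(\frac{\eps}{2h},\frac{\eps}{2h}\Big)+o(1).
\]
Since $|\eps/2h|\le\frac18$, Brouwer's theorem gives a solution. This proves the claim.

Let $E=\Phi_{t-h,t}(R(t-h))$. By the claim, $\Phi_{t+h,t}(R(t+h))$ contains $E+[-\frac h4,\frac h4]e_1$. In this sum, every nonempty horizontal section of $E$ gains at least $h/2$ in length. Since $\Phi$ preserves area,
\[
A(t+h)\ge A(t-h)+\tfrac h2\big(D(t-h)-O(h)\big).
\]
Summing over steps of length $2h$ and letting $h\to0$ gives \eqref{eq:growth}.

\medskip
\textbf{Step 2}: If $W\subset J$ is an interval of length $\ell$ with $\ell\,d(X_0;W)\le\frac12$, then $\sqrt A$ increases by at least $c\ell^{3/2}$ across $W$.

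Let $\bar D$ be the mean of $D$ on $W$. Divide $W$ into seven equal parts. In the first, third, fifth and seventh, choose times $t_1,\dots,t_4$ with $D(t_i)\le7\bar D$.

Let $X$ be any trajectory from $X_0(a)$ with control $\alpha\in[\frac14,\frac34]$, and put $(w,z)=X-X_0$. Then $|z(t_i)|\le7\bar D$. By the mean value theorem there are $r_1\in(t_1,t_2)$ and $r_2\in(t_3,t_4)$ with
\begin{equation}\label{eq:mvt}
|w(r_1)|+|w(r_2)|\le C\bar D/\ell .
\end{equation}
Let $L=\max_{[t_1,t_4]}(-z)_+$, and let $\kappa$ be a constant with $\frac12-\alpha\le\kappa$. Since $1-e^z\le L$ on $[t_1,t_4]$, equations \eqref{eq:diff} give
\begin{equation}\label{eq:oneside}
w(r')-w(r)\le\frac{L}{2\ell}+\kappa(r'-r)\qquad(t_1\le r\le r'\le t_4).
\end{equation}
If $L>7\bar D$, then $z=-L$ at an interior point, where $w=0$. Integrating from that point to $t_4$ gives $-7\bar D\le-L+L/2+\kappa_+\ell^2$. So in all cases
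\begin{equation}\label{eq:L}
L\le14\bar D+2\kappa_+\ell^2 .
\end{equation}

First take $\alpha\equiv\frac34$ and $\kappa=-\frac14$. Since $r_2-r_1\ge\ell/7$, the estimates \eqref{eq:mvt}--\eqref{eq:L} give $\ell/28\le C\bar D/\ell$. That is, $\bar D\ge c\ell^2$.

Now take a general $\alpha$ and $\kappa=\frac14$. Then $L\le C\bar D$. Applying \eqref{eq:oneside} on $[r_1,t_2]$ and on $[t_2,r_2]$, we get $|w(t_2)|\le C\bar D/\ell$. Thus $R(t_2)$ lies in a rectangle of area $C\bar D^2/\ell$. As $A$ is nondecreasing, $A_0:=A(\inf W)\le C\bar D^2/\ell$. By \eqref{eq:growth},
\[
A(\sup W)-A_0\ge\tfrac14\ell\bar D\ge c\big(\ell^3+\ell^{3/2}\sqrt{A_0}\big),
\]
which proves the assertion of this step.

\medskip
\textbf{Step 3}: Summation.

Let $K=\lceil2\sqrt{\tau M}\rceil\le3\sqrt{\tau M}$, and divide $J$ into $K$ intervals of length $\ell=\tau/K$. On at least half of them the drop is at most $2M/K$, and Step 2 applies to these. Therefore
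\[
A(a+\tau)\ge cK^2\ell^3=c\tau^3/K\ge c\tau^{5/2}M^{-1/2}.\qedhere
\]
\end{proof}

\subsection{A competitor with few crossings}
We alternate short periods in which the control spreads the reachable set with long periods of constant control.

\begin{proof}[Proof of Theorem \ref{thm:core}]
By Proposition \ref{prop:link} and the symmetry \eqref{eq:rev}, it is enough to find a forward competitor $X$ with $Z(X)\le CB^{2/3}$.

Let $T_j=8^jB^{1/3}$. We construct forward competitors $X^0,X^1,\dots$ such that the control of $X^j$ equals $\frac12$ after time $T_j$. Put $Z_j=Z(X^j;(0,\min\{2T_j,T\}])$. The control of $X^0$ is $\frac12$ throughout, and Lemma \ref{lem:crude} gives $Z_0\le CB^{2/3}$.

We stop at $X^j$ if $2T_j\ge T$ or if $d(X^j;[0,2T_j])>B$. In the second case $w<0$ on $[2T_j,T]$, so there is at most one further crossing. In either case $Z(X^j)\le Z_j+1$.

Suppose that we do not stop at $X^j$. Its control is at least $\frac14$, so $T_j\le2B$, that is,
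\begin{equation}\label{eq:j}
8^j\le2B^{2/3}.
\end{equation}
Divide $[T_j,2T_j]$ into $4^j$ intervals of length $\tau=2^jB^{1/3}$. On one of them, say $J$, the drops of $X^j$ and $X_*$ add up to at most $M=2\cdot4^{-j}B$. By \eqref{eq:j}, $\tau M=2^{1-j}B^{4/3}\ge1$. Lemma \ref{lem:area}, applied to $X^j$ on $J$, gives a compact set $E$ of states at time $a=\sup J$ with
\[
|E|\ge c\,2^{7j/2}B^{1/3}.
\]
Choose $P\in E$ by Lemma \ref{lem:coast}, with $b=\min\{2T_{j+1},T\}\le16\cdot2^{3j}B^{1/3}$. Let $X^{j+1}$ follow $X^j$ up to $\inf J$, move to $P$ during $J$, and use the control $\frac12$ afterwards. We count its crossings in $J$ by Lemma \ref{lem:crude} and those in $[a,b]$ by Lemma \ref{lem:coast}. Using \eqref{eq:j} again, we obtain
\[
Z_{j+1}\le Z_j+C\big(1+2^{-j/2}B^{2/3}\big)+C\big(1+2^{-j/6}B^{2/3}\big)\le Z_j+C\,2^{-j/6}B^{2/3}.
\]
The construction stops by \eqref{eq:j}, and the increments are summable. The last competitor has at most $CB^{2/3}$ crossings.
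\end{proof}

\section{Optimal controls with few switches}\label{sec:optimal}
We return to \eqref{eq:sir}. Set $\Gamma:=\ov\beta\,\ov g$. Since $\ov\beta/\un\beta\le e^\delta$, we have $\Gamma\delta^2\le e^{\delta}\Lambda$.

\subsection{Reaching a state}
\begin{prop}\label{prop:tight}
Every tight trajectory of \eqref{eq:sir} has at most $C(1+\Lambda^{1/3})$ switches.
\end{prop}
\begin{proof}
The function $S$ is strictly decreasing. By Lemma \ref{lem:band}, applied to $\pm(p,q)$ with $f=0$, there is at most one switch with $S>\ov g$ and at most one with $S<\un g$. It remains to count the switches inside the interval $[a,b]$ on which $\un g\le S\le\ov g$. We may assume $a<b$.

Let $\chi$ be the $C^1$ function that equals $e^\sigma$ on $[\log\un g,\log\ov g]$ and is affine on either side. Replace $F$ by $\beta\chi(\sigma)-\gamma$. Since $\sigma$ is monotone in both systems, a trajectory of either system from $X(a)$ to $X(b)$ stays in the band, where the systems agree. So our trajectory is tight on $[a,b]$ for the new system. That system satisfies
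\[
e^{-2\delta}\Gamma\le\un\beta\,\un g\le F_\sigma\le\Gamma .
\]
Take $\sqrt\Gamma\,(t-a)$ and $\sqrt\Gamma\,\sigma$ as the new time and the new first coordinate, and replace $p$ by $p/\sqrt\Gamma$. This preserves the form of \eqref{eq:gen} and \eqref{eq:adj}, and it yields \eqref{eq:norm} with $\theta=e^{-2\delta_0}$. The drop is now at most $\sqrt\Gamma\,\delta$. Theorem \ref{thm:core} with $B=\max\{1,\sqrt\Gamma\delta\}$ gives the result.
\end{proof}

The next statement does not involve eradication, so it applies to any objective that depends only on the final time and state. The passage from boundary points to all reachable points is a familiar device in bang-bang theory \cite{Kr,Su}.

\begin{prop}\label{prop:reach}
If some control steers a positive state $P$ at time $t_0$ to $Q$ at time $T$, then so does a control with $N(\alpha;(t_0,T))\le C(1+\Lambda^{1/3})$.
\end{prop}
\begin{proof}
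Let $X_0$ be the trajectory from $P$ with control $0$. Consider the times $t\in[t_0,T]$ for which $X_0(t)$ at time $t$ can be steered to $Q$ at time $T$. By weak$^*$ compactness they form a nonempty closed set. Let $t^*$ be its maximum.

If $t^*=T$, take $\alpha\equiv0$. Otherwise every trajectory from $(t^*,X_0(t^*))$ to $(T,Q)$ is extremal, by Lemma \ref{lem:open} and the maximality of $t^*$. Such a trajectory is therefore tight. Follow $X_0$ up to $t^*$ and this trajectory afterwards, and apply Proposition \ref{prop:tight}.
\end{proof}

\subsection{Staying below the threshold}
\begin{prop}\label{prop:stay}
Fix a positive state at time $T$. If some control keeps $I\le\mu$ on $[T,\infty)$, then so does a control with $N(\alpha;(T,\infty))\le\sqrt\Gamma\,\delta+8$.
\end{prop}
\begin{proof}
For $n\in\mathbb N$, let $\alpha_n$ minimize
\[
\int_T^{T+n}\big(n^{-2}I+(I-\mu)_+^2\big)\,dt .
\]
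A minimizer exists by weak$^*$ compactness. Since $S+I$ decreases, the hypothesis shows that the minimum is at most $(S(T)+I(T))/n$.

Along the minimizer, let $(p,q)$ solve \eqref{eq:adjf} with $f=n^{-2}I+2I(I-\mu)_+>0$ and $p=q=0$ at time $T+n$. As in \eqref{eq:pair}, the derivative of the functional in the direction $\tilde\alpha-\alpha_n$ is $\int fz=\int p(\alpha_n-\tilde\alpha)$. Hence $\alpha_n=1$ a.e.\ on $\{p>0\}$ and $\alpha_n=0$ a.e.\ on $\{p<0\}$.

A zero of $p$ with $q\neq0$ is simple. At a zero with $q=0$ we have $\dot q<0$, so $p$ has a strict local minimum there. Thus the zeros of $p$ are isolated, and $\alpha_n$ is a.e.\ the indicator function of $\{p>0\}$.

We count the components of this set. At most two have $T$ or $T+n$ as an endpoint. By Lemma \ref{lem:band}, the closure of every other component meets the time interval $\{\un g\le S\le\ov g\}$. So all but two of the others are contained in that interval. For a component $J$ of the last kind, Lemma \ref{lem:lyap} with $(z,w)=(p,-q)$ gives
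\[
1\le\Gamma|J|\int_J\beta I\le\frac\Gamma4\Big(\int_J(1+\beta I)\Big)^2 .
\]
Since $\alpha_n=1$ on $J$, this says that $\log S$ decreases by at least $2/\sqrt\Gamma$ on $J$. The total decrease in the band is at most $\delta$. So there are at most $\sqrt\Gamma\delta/2+4$ components, and $\alpha_n$ has at most $\sqrt\Gamma\delta+8$ switches.

Extend $\alpha_n$ by its last value. Along a subsequence, the initial value and the number of switches are constant, and the switching times converge in $[T,\infty]$. The a.e.\ limit $\alpha$ obeys the same bound, and the trajectories converge locally uniformly. Since the minima tend to zero, the limit trajectory has $(I-\mu)_+\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(i) Let $X$ be an optimal trajectory. Use Proposition \ref{prop:reach} to reach $X(T)$ at time $T$, and Proposition \ref{prop:stay} afterwards. The resulting control is optimal and satisfies \eqref{eq:third} and \eqref{eq:half}.

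(ii) Assume $T>t_0$. By Proposition \ref{prop:tight}, it suffices to show that the optimal trajectory $X$ is tight on $[t_0,T]$. Suppose that a non-extremal trajectory has the same endpoints. By Lemma \ref{lem:open}, all states near $(x,y)$ at time $t_0$ can be steered to $X(T)$ at time $T$, and they can follow $X$ from then on. So $(x,y)$ is a local maximum point of $\un u(\cdot,\cdot,t_0)$.

By the same lemma, $(x,y)$ can be steered to $X(T)$ at a time $T'<T$ arbitrarily close to $T$. If $S(T)<\inf_{t\ge T}\gamma/\beta$, then $S(T)<\gamma/\beta$ on $[T',\infty)$ for $T'$ close to $T$. The new trajectory then has $I\le\mu$ on $[T',\infty)$, which contradicts optimality. Thus both hypotheses in (ii) fail when $X$ is not tight.

(iii) If the trajectory were not tight up to the hitting time, Lemma \ref{lem:open} would let us reach its endpoint earlier. So Proposition \ref{prop:tight} applies.
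\end{proof}

\section{Sharpness of the two exponents}\label{sec:sharp}
Both examples use rates of the form
\begin{equation}\label{eq:ramp}
\beta=\un\beta\,(\ov\beta/\un\beta)^{\phi(t)},\qquad \gamma=\ov\gamma\,(\un\gamma/\ov\gamma)^{\phi(t)},\qquad\text{so that}\quad \gamma/\beta=\ov g\,e^{-\delta\phi}.
\end{equation}
The function $\phi$ increases from $\phi(0)=0$ until it reaches $1$ at a time $t_1$, and it equals $1$ afterwards.

\subsection{Switches before eradication}
\begin{proof}[Proof of Theorem \ref{thm:third}]
Let $\kappa=(2\Lambda)^{1/3}\ge1$ and $y_0=\kappa/\un\beta$. Define $\phi$ on $[0,t_1]$ by $\delta\dot\phi=\beta y_0$. Then
\[
\int_0^{t_1}\beta\,dt=\delta/y_0,\qquad t_1\le\delta/\kappa,
\]
and $(S_0,y_0)$ with $S_0=\gamma/\beta$ solves \eqref{eq:sir} on $[0,t_1]$ with $\alpha=0$.

\medskip
\textbf{Step 1}: No control moves $I$ far from $y_0$ before time $t_1$.

For any trajectory, $w=\log(S/S_0)$ and $z=\log(I/y_0)$ satisfy
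\[
\dot w=-\beta y_0(e^z-1)-\alpha,\qquad \dot z=\beta S_0(e^w-1).
\]
We use Volterra's function $\psi(w)=e^w-1-w$, for which $(1-e^w)_+^2\le2\psi(w)$. Let $H=(S_0/y_0)\psi(w)+\psi(z)$. Since $S_0$ decreases and $S_0/y_0\le\ov\gamma/\kappa$,
\[
\dot H\le\frac{S_0}{y_0}(1-e^w)_+\le\sqrt{2\ov\gamma H/\kappa}.
\]
Hence, on $[0,t_1]$,
\[
\sqrt{H}\le\sqrt{H(0)}+\sqrt{\Lambda/(2\kappa^3)}=\sqrt{H(0)}+\tfrac12 .
\]
Let $U$ be the set of $(x,y)$ with $H(0)<10^{-2}$ and $x>\ov g/2$. It is open and contains $(\ov g,y_0)$. For $(x,y)\in U$ we get $\psi(z)<0.36<\min\{\psi(-1),\psi(1)\}$, and so $|z|<1$. Therefore every trajectory from $U$ satisfies
\begin{equation}\label{eq:trap}
y_0/e<I<ey_0,\qquad S\ge xe^{-e\delta-t_1}\ge\tfrac12e^{-4\delta}\,\ov g\qquad\text{on }[0,t_1].
\end{equation}

\textbf{Step 2}: Counting the switches.

Let $\mu\le\mu_1:=y_0/e$, and take an optimal trajectory with eradication time $T$. By \eqref{eq:trap}, $T>t_1$ and $I(T)<I(t_1)$. So $\dot I<0$ at some time in $(t_1,T)$, where $\gamma/\beta=\un g$. It follows that $S(T)<\un g$. Then $I$ decreases strictly after $T$, and $\ov u=\un u$. By Theorem \ref{thm:upper}(ii) and its proof, the upper bound holds and the trajectory is extremal on $[0,T]$.

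On an interval $J\subset[0,t_1]$ without zeros of $p$, the ratio $r=q/p$ satisfies
\[
\dot r=\beta(I+Sr^2)\ge c\beta(y_0+\ov g\,r^2),
\]
by \eqref{eq:trap}. Since $\arctan(r\sqrt{\ov g/y_0})$ varies by at most $\pi$, we obtain $\int_J\beta\le C(y_0\ov g)^{-1/2}$. If there are $n$ switches in $(0,t_1)$, then
\[
n+1\ge c\,\frac{\delta}{y_0}\sqrt{y_0\ov g}=c\sqrt{\Lambda/\kappa}\ge c\Lambda^{1/3}.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:pmp}
The maximum principle alone cannot give \eqref{eq:third}. Take $\beta\equiv1$, $\mu=1$, $K\ge1$ and $I(t)=e^{1-t}$. On $[0,1]$, solve
\[
\dot S=-(I+\mathbf 1_{\{p>0\}})S,\qquad \dot p=-Sq,\qquad\dot q=Ip
\]
backward from $(S,p,q)(1)=(K,0,1)$, one bang arc at a time. Set $\gamma=S+1$ on $[0,1]$ and keep it constant afterwards. Then $(S,I)$ solves \eqref{eq:sir}, eradication occurs at time $1$, and the trajectory is extremal with the transversality condition $p(1)=0$. Here $1\le\delta\le e$, and $\Lambda$ is comparable to $K$. As in Step 2 above, the control has at least $\sqrt K/\pi-1$ switches.
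\end{rem}

\subsection{Switches after eradication}
\begin{proof}[Proof of Theorem \ref{thm:half}]
\textbf{Step 1}: The rates.

Note that $1\le\beta\mu\le e^\delta$. Set
\[
K=2e^\delta+2,\qquad \ell=13/\sqrt{\un\gamma},\qquad \eps=1/(K+\ov\gamma\ell).
\]
Let $h\in(0,\ell/2)$ be small and let $T=h$. Let $\alpha_*$ be the indicator function of the union of the intervals
\[
J_j=T+j(\ell+h)+[0,\ell],\qquad j\ge0 .
\]
In \eqref{eq:ramp}, define $\phi$ by $\delta\dot\phi=K$ on $[0,T]$ and $\delta\dot\phi=\beta\mu+\alpha_*$ on $[T,t_1]$. For small $h$ we have $\phi(T)\le\frac12$, so $t_1-T\ge\delta/K$. The number $n$ of intervals $J_j$ contained in $[T,t_1]$ is at least $\delta/(2K\ell)-1$. Since $\un\gamma\ge e^{-\delta}\ov\gamma$ and $\Lambda\ge C$, this gives $n-1\ge c\Lambda^{1/2}$.

For any trajectory, put $w=\log(\beta S/\gamma)$ and $z=\log(I/\mu)$. Then
\begin{equation}\label{eq:wz}
\dot z=\gamma(e^w-1),\qquad
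\dot w=\begin{cases}K-\beta\mu e^z-\alpha,&t<T,\\ \beta\mu(1-e^z)+\alpha_*-\alpha,&T<t<t_1.\end{cases}
\end{equation}
We also take $h$ so small that, in the square $|w|,|z|\le\eps$, neither coordinate moves by more than $\eps/4$ in time $2h$.

Consider a trajectory with $w(T)=z(T)=0$. Before $T$ it has $\dot w\ge1$, hence $w<0$ and $z>0$. If it uses $\alpha_*$ after $T$, then $w=z=0$ on $[T,t_1]$. Later on $S\le\un g$, so $I\le\mu$ on all of $[T,\infty)$.

\medskip
\textbf{Step 2}: Rigidity.

\emph{Let $j<n$ and let $[a,b]\subset J_j$ with $b-a\ge\ell/2$. If $|w(a)|,|z(a)|\le\eps$ and $z\le0$ on $[a,b]$, then $w=z=0$ and $\alpha=1$ a.e.\ on $[a,b]$.}

Indeed, $w$ is nondecreasing on $[a,b]$ by \eqref{eq:wz}. So $w\ge-\eps$ and $z\ge-\eps(1+\ov\gamma\ell)\ge-1$ there. It follows that $\dot w\ge-z/2$, and that $\dot z=kw$ with $k\ge\un\gamma/2$. If $z<0$ on all of $(a,b)$, then $r=w/z$ satisfies $\dot r\le-\frac12(1+\un\gamma r^2)$. This forces $b-a\le2\pi/\sqrt{\un\gamma}<\ell/2$, a contradiction.

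So $z$ vanishes at an interior point. That point is a maximum of $z$, and hence $w=0$ there. Since $w$ is nondecreasing, the point is also a minimum of $z$ on $[a,b]$. Thus $z\equiv0$, and \eqref{eq:wz} gives $w\equiv0$ and $\alpha=1$ a.e.

\medskip
\textbf{Step 3}: The set $U$.

Let $X_0$ be the trajectory on $[0,T]$ with control $\frac12$ and $w(T)=z(T)=0$. It is not extremal on $[T/3,2T/3]$. By Lemma \ref{lem:open}, the datum given by $X_0$ at time $T/3$ has an open neighborhood $U$ from which $X_0(2T/3)$ can be reached at time $2T/3$. Shrink $U$ so that $y>\mu$, $0<t_0<T/2$ and $|w|,|z|<\eps/2$ on $U$. Then every trajectory from $U$ has $|w|,|z|\le\eps$ up to time $T+h$.

From a datum in $U$ we can join $X_0$, follow it until $T$, and then use $\alpha_*$. So $t_0+\un u\le T$, and every optimal trajectory has $z\le0$ on $[T,\infty)$. Step 2 on $J_0$ gives $w(T)=z(T)=0$, and then $z>0$ before $T$. Hence $t_0+\un u=T$, and the control just described is optimal. This proves (i).

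The gaps between the intervals $J_j$ have length $h$. So Step 2 applies successively to $J_0,\dots,J_{n-1}$, and every optimal trajectory has $w=z=0$ and $\alpha=1$ on these intervals. Suppose that $\alpha=1$ a.e.\ on a gap between two of them. Then $\dot w\le e^\delta\eps-1<0$ on that gap, although $w$ vanishes at both of its ends. This is impossible, so $N(\alpha;(T,\infty))\ge2(n-1)$. This proves (ii).

Finally, if some control had $t_0+\ov u^\alpha<T+h$, its trajectory would satisfy $z<0$ on $[T+h,T+\ell]$. Step 2 excludes this. So $t_0+\ov u\ge T+h$, which is (iii).
\end{proof}

\end{document}
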